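# What short samples reveal about a group context tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a population of stationary processes on $k$ symbols with a common context tree of height at most $h$ and otherwise arbitrary positive transition probabilities. We ask what can be learned about the tree when the number of processes is unlimited but each is observed for only $n$ periods. The finite-state closure of the tree is identified once $n\ge 9h$. For fixed $k$, the tree itself requires $n$ of order $k^h$, and this order suffices.

Between these two scales we obtain an exact characterization. If all contexts have length at least $m$ and $9h\le n\le k^m-4k^2h$, then a function of the tree is identified if and only if it depends only on the closure. For $k=2$ an explicit family of trees is excluded, and some exclusion is necessary. The obstruction affects almost every tree. It occurs in finite mixtures of processes arbitrarily close to independent uniform symbols.

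*AMS subject classifications.* Primary 62M05; secondary 60J10, 62P20.

*Keywords.* Group context tree, VLMC, short panels, unobserved heterogeneity, identification, FSM closure.

## 1. Introduction

In this paper we ask whether many short samples can replace a few long ones in the selection of a context tree. A context tree model [10, 3] predicts the next symbol from a suffix of the past, the *context*, whose length may vary. Belloni and Oliveira [1] introduced the *group context tree*, in which $L$ independent processes have a common tree and individual transition probabilities. One of their applications is dynamic discrete choice, where the processes are agents drawn from a population. There $L$ is typically large and the number of periods $n$ is small. Their recovery result [1, Theorem 3], however, needs every process to visit every context many times. What survives when $n$ is fixed and $L\to\infty$?

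If the processes are identical and the tree has height $h$, then $h+1$ periods determine everything. With heterogeneity one only sees a mixture, and the answer involves a notion from data compression. The current context and the next symbol need not determine the next context. The smallest refinement of the tree in which they do is its *finite-state closure*. We find two very different behaviors.

- *The closure is visible in short samples.* It is identified from $9h$ periods, whatever the heterogeneity.
- *The rest of the tree is not.* When all contexts are long, nothing beyond the closure is identified until $n$ is exponentially large, apart from exceptions in the binary case.

For example, take binary processes that look back 22 symbols when the last symbol is a 1. When it is a 0, they look back 20 symbols in one population and 21 in another. Samples of length 198 identify the closure. Yet the two populations can be chosen so that samples of length one million have exactly the same law.

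Several lines of work are related to ours. Mixtures of Markov chains are characterized by partial exchangeability [4], and Quintana and Newton [9] used this symmetry to test the order of heterogeneous binary sequences. Our positive result for the closure rests on the same symmetry. Short panels identify mixtures of Markov chains under bounds on the number of types and rank conditions [6, 2, 5], and [14] treats grouped independent samples. We impose no such conditions and aim only at the tree. For a single finite-state process, identification from short blocks was recently studied by Wieczyński [15]. The closure, and its relation to time reversal, were studied by Martín, Seroussi and Weinberger [7]; see also Zhang [16]. Takeuchi and Nagaoka [13] showed that closed trees are the ones that define exponential families of Markov kernels. We know of no earlier result on the sample length needed to identify a shared tree under unrestricted heterogeneity.

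Section 2 sets up the problem, and Section 3 states the main results. Section 4 applies them to three examples, including a uniformly random tree. Section 5 discusses mixing and separation assumptions, the binary exception, and estimation. Proofs are in the Appendices.

### 1.1. Notation

The alphabet is $A=\{0,\dots,k-1\}$, with $k\ge2$. Words are written in time order, so the last letter is the most recent. We write $A^{<m}$ for the set of words shorter than $m$. A *factor* of a word is a block of consecutive letters, and a word is *constant* if all its letters are equal. For a stationary law $P$, let $P(y)$ be the probability that $X_1^{|y|}=y$, let $P(v|u)=P(uv)/P(u)$, and let $P^{(n)}$ be the law of $X_1^n$.

All trees are finite and complete. A tree $T$ is specified by its set $I(T)$ of *internal nodes*, a finite set of words that contains the suffixes of its elements. Its *contexts* are the words outside $I(T)$ whose proper suffixes all lie in $I(T)$. Its *height* is the length of its longest context.

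## 2. Setting for populations of processes

Fix $h\ge1$. Let $\mathcal P_h$ be the set of stationary Markov chains of order at most $h$ under which every word has positive probability. A process $P\in\mathcal P_h$ is *compatible* with $T$ if $P(b|us)=P(b|s)$ for every context $s$, word $u$ and letter $b$.

Call a word $w$ *active* for $P$ if the matrix $(P(awb))_{a,b\in A}$ has rank greater than one. Read forwards, this says that $P(\cdot|aw)$ depends on $a$. Read backwards, it says that $P(awb)/P(wb)$ depends on $b$ for some $a$. Let $I(P)$ be the set of suffixes of active words. Removing the letters of $u$ one at a time shows that

$$w\notin I(P)\iff P(b|uw)=P(b|w)\ \text{ for all words }u\text{ and letters }b.\tag{2.1}$$

Hence $P$ is compatible with $T$ if and only if $I(P)\subset I(T)$.

A *population* is a probability measure $\mu$ on $\mathcal P_h$. We draw $P_1,\dots,P_L$ independently from $\mu$ and observe $n$ consecutive symbols of each process. The $L$ samples are then i.i.d. with law

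$$Q^{(n)}_\mu=\int P^{(n)}\,d\mu(P).$$

The *group context tree* $T(\mu)$ has as internal nodes the words that belong to $I(P)$ with positive $\mu$-probability. Almost surely, for all large $L$, it is the smallest tree compatible with $P_1,\dots,P_L$. This is the tree $T^*$ of [1].

**Definition 1 (Closure).** The *closure* $\overline T$ of $T$ is the tree whose internal nodes are the factors of words in $I(T)$. Equivalently, they are the prefixes of words in $I(T)$. A tree is *closed* if $T=\overline T$. We write $\overline I(P)$ for the set of factors of words in $I(P)$.

A tree and its closure have the same height. In a closed tree, if $s$ is a context and $b$ is a letter, then $sb$ is not internal and so ends in a context. The contexts are therefore the states of an automaton.

**Definition 2 (Identification).** A function $\Phi$ on a class $\mathcal T$ of trees is *identified at length $n$* if, for all populations $\mu,\mu'$ with trees in $\mathcal T$,

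$$Q^{(n)}_\mu=Q^{(n)}_{\mu'}\ \Longrightarrow\ \Phi(T(\mu))=\Phi(T(\mu')).$$

Our positive results are constructive. A *certificate of length $n$* for a property of $P$ is a function $\phi:A^n\to\mathbb R$ such that $\mathbb E_P\phi>0$ when $P$ has the property and $\mathbb E_P\phi=0$ otherwise. Different processes cannot cancel each other in $\int\phi\,dQ_\mu^{(n)}$. This integral is thus positive exactly when the property has positive $\mu$-probability.

## 3. Main results

### 3.1. Short samples identify the closure

**Theorem 1 (Proven in Appendix A).** *For every word $w$, the property $w\in\overline I(P)$ has a certificate of length $9h$ on $\mathcal P_h$. Consequently, among trees of height at most $h$, the closure is identified at every length $n\ge9h$.*

A sample of length $9h$ may contain only an exponentially small fraction of the contexts. No mixing rate, separation or uniform lower bound on transition probabilities is assumed.

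### 3.2. Short samples identify nothing else

Fix $m\ge3$. Call a word *eligible* if $k\ge3$, or if $k=2$ and the word does not end in $m-1$ equal letters. For $B\subset I(T)$, let $T[B]$ be the tree obtained by adding to $I(T)$ all factors of words in $B$. Thus $T[\varnothing]=T$ and $T[I(T)]=\overline T$.

**Theorem 2 (Main theorem; proven in Appendix B).** *Let $T$ be a tree whose contexts have lengths between $m$ and $h$, and let*

$$n\le k^m-4k^2h.\tag{3.1}$$

*There are finitely supported populations $\mu_B$, one for each set $B$ of eligible internal nodes, such that:*

1. *$T(\mu_B)=T[B]$ for every $B$;*
2. *the law $Q^{(n)}_{\mu_B}$ is the same for all $B$.*

*Given $\varepsilon>0$, all transition probabilities in these populations can be taken within $\varepsilon$ of $1/k$.*

The proof specifies each process by the law of a symbol given its *future*. In these coordinates, and for a suitable notion of degree, the probabilities of words of length $n$ have numerators of degree at most about $k^m+n$ over a common denominator. The equation saying that a prefix of an internal node is inactive has degree about $k^m$. A certificate is nonnegative, so it must contain the square of this equation. There is no room for the square until $n$ is about $k^m$.

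Let $\mathcal T(m,h)$ be the class of trees whose contexts have lengths between $m$ and $h$, and in which all factors of ineligible internal nodes are internal. The last condition is void for $k\ge3$.

**Corollary 1 (Exact characterization).** *Let $9h\le n\le k^m-4k^2h$. A function $\Phi$ on $\mathcal T(m,h)$ is identified at length $n$ if and only if $\Phi(T)=\Phi(\overline T)$ for all $T\in\mathcal T(m,h)$.*

*Proof.* The class contains the closures of its members. Sufficiency follows from Theorem 1. For necessity, apply Theorem 2 with $B=\varnothing$ and with $B$ the set of all eligible internal nodes. The resulting trees are $T$ and $\overline T$. ∎

### 3.3. Long samples identify the tree

**Theorem 3 (Proven in Appendix C).** *Let $U$ be a closed tree with $K\ge2$ contexts and height at most $h$. Let $\gamma$ be a word that has every context of $U$ as a factor. On the processes compatible with $U$, each property $w\in I(P)$ has a certificate of length $|\gamma|+3K+5h$.*

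One can always take $|\gamma|\le hK$. For the full tree of height $h$, a de Bruijn word gives $|\gamma|=k^h+h-1$. Together with Example 1 below, this determines the order of the required sample length for fixed $k$.

**Corollary 2.** *Let $n^*(h)$ be the least length at which the tree is identified among all trees of height at most $h$. For $h\ge5$,*

$$k^{h-2}-4k^2h\ <\ n^*(h)\ \le\ 4k^h+6h.$$

## 4. Examples

In this section $k$ is fixed.

**Example 1 (Two memory lengths).** Let the context have length $m+2$ when the last symbol is 1, and length $m$ otherwise. Let $W$ be the set of contexts of length $m$, so that $|W|=(k-1)k^{m-1}$. For $w\in W$, the word $w1$ is internal and eligible, and $w$ is its only factor that is not internal.

By Theorem 2, for $n\le k^m-4k^2(m+2)$, a single law on $A^n$ is produced by all $2^{|W|}$ trees obtained by splitting a subset of these contexts. For every $L$ and every estimator, one of the corresponding populations has its tree recovered with probability at most $2^{-|W|}$. The example in the Introduction is the case $k=2$, $m=20$.

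**Example 2 (A single undecided context).** Fix $w\in A^m$ ending in 0. Let $I(T)$ consist of $A^{<m}$ and the suffixes of $w1$. The closure has the one additional internal node $w$, and it has $K=k^m+3(k-1)$ contexts. For $\gamma$ we take a de Bruijn word of order $m$ followed by the longer contexts of $\overline T$.

By Theorems 2 and 3, the least length that distinguishes $T$ from $\overline T$ lies between $K-O(m)$ and $4K+O(m)$. So (3.1) cannot be improved in general by more than a factor $4+o(1)$. Deciding one node requires a sample length proportional to the size of the whole tree.

**Example 3 (Typical trees).** Let $T$ be uniformly distributed over the trees of height at most $h$.

**Proposition 1 (Proven in Appendix D).** *With probability tending to one as $h\to\infty$, there is a tree $T'\ne T$ of height at most $h$ with the following property. For every $n\le k^{h-2}/h-4k^2h$, some populations with trees $T$ and $T'$ have the same law on $A^n$.*

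## 5. Discussions and variations

### 5.1. Mixing and separation

The recovery theorem of [1] assumes both uniform mixing and a separation between transition probabilities. The processes in Theorem 2 are as close to i.i.d. as we wish, so mixing alone does not restore identification. Separation alone does not restore it either, even when it holds for almost all processes at a word seen about once per sample.

**Proposition 2 (Proven in Appendix D).** *Let $k=2$, $m\ge16$, $2m\le n\le2^{m/2-3}$ and $\varepsilon\in(0,1)$. There are $w\in A^m$ and populations $\mu,\mu'$ on $\mathcal P_{m+2}$ with $Q^{(n)}_\mu=Q^{(n)}_{\mu'}$ such that $w\notin I(T(\mu))$, while with $\mu'$-probability at least $1-\varepsilon$,*

$$|P(1|1w)-P(1|0w)|\ge1-\varepsilon\qquad\text{and}\qquad P(0w),\,P(1w)\ge\frac1{3n}.$$

The two assumptions together do help. Put

$$\kappa_w(P)=\sum_{a,b}\big(P(awb)P(w)-P(aw)P(wb)\big)^2,$$

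which is positive exactly when $w$ is active.

**Proposition 3 (Proven in Appendix D).** *Suppose that all processes in $\mu$ and $\mu'$ are $\beta$-mixing with rate function $\beta(\cdot)$. Let $n\ge4(h+1)+3g$ for a positive integer $g$. If $Q^{(n)}_\mu=Q^{(n)}_{\mu'}$ and $w\notin I(T(\mu))$, then $\int\kappa_w\,d\mu'\le12k^2\beta(g)$.*

Under uniform geometric mixing, the effects hidden by Theorem 2 are therefore exponentially small in $n$. Without that assumption they can be nearly maximal.

### 5.2. The binary exception

Eligibility cannot simply be dropped when $k=2$. Let $I(T)=A^{<m}\cup\{0^m,10^m\}$. The closure adds the node $w=10^{m-1}$.

Let $P$ be compatible with $\overline T$, let $z=0^{m-1}1$, and put $\lambda_a(i)=P(aw0^i1|z)$. The word $z$ is a context of $\overline T$, and each word $aw0^i1$ ends in $z$. So $P(z)$ times any product of the $\lambda_a(i)$ is the probability of a single word.

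For $i\ge2$ the sequence $\lambda_a(i)$ is geometric with ratio $P(0|0^{m+1})$, and $\sum_{i\ge0}\lambda_a(i)=P(aw|z)$. With $c=\lambda_0(2)-\lambda_0(3)>0$, this gives

$$c\,P(aw|z)=c\,[\lambda_a(0)+\lambda_a(1)]+\lambda_0(2)\lambda_a(2).$$

Hence

$$c\,[\lambda_0(0)P(1w|z)-\lambda_1(0)P(0w|z)]$$

is a cubic polynomial in the $\lambda_a(i)$, $i\le3$. It is also a positive multiple of $P(1|0w)-P(1|1w)$. Its square, multiplied by $P(z)$, yields a certificate of length $O(m)$ that distinguishes $\overline T$ from $T$.

### 5.3. From certificates to estimators

Scale the certificates $\phi_w$, $|w|<h$, so that $|\phi_w|\le1$. Select $w$ when the average of $\phi_w$ over the $L$ samples exceeds $t=\sqrt{2\log(2k^h/\alpha)/L}$. By Hoeffding's inequality, with probability at least $1-\alpha$, this selects no word whose average has mean zero and every word whose average has mean above $2t$. The bound also holds for a fixed, nonrandom group of processes.

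With $\alpha=L^{-2}$ and $n$ fixed, the selected set is almost surely eventually equal to $I(\overline{T(\mu)})$ in the setting of Theorem 1, and to $I(T(\mu))$ in that of Theorem 3. We make no claim that this rule uses the least possible $L$.

## 6. Conclusion

Under unrestricted heterogeneity, adding processes cannot replace observing each one for longer. Samples of length linear in the height reveal the finite-state closure of the shared tree. For the trees in $\mathcal T(m,h)$, they reveal nothing more until their length is about $k^m$. In short panels the closure is therefore a natural target for model selection. Our lower bound depends on the shortest context, and we leave open the exact threshold for very unbalanced trees.

## Appendix A. Proof of Theorem 1

Any linear combination of probabilities of words of length at most $n$ has the form $\mathbb E_P\phi$ with $\phi:A^n\to\mathbb R$. We use this here and in Appendix C.

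Words of length at least $h$ never belong to $\overline I(P)$, so assume $|w|<h$. Let $z=0^h$ and $\lambda(y)=P(yz|z)$. The Markov property gives

$$P(z)\lambda(y_1)\lambda(y_2)\lambda(y_3)\lambda(y_4)=P(zy_1zy_2zy_3zy_4z).\tag{A.1}$$

For $u,v\in A^{h-|w|}$ define

$$\Delta_{u,v}=\lambda(uwv)\lambda(w)-\lambda(uw)\lambda(wv).$$

Each term of $\Delta_{u,v}^2$ is a product of four factors $\lambda(y_j)$ with $\sum_j|y_j|=4h$. By (A.1), $P(z)\sum_{u,v}\Delta_{u,v}^2$ is a linear combination of probabilities of words of length $9h$. It remains to show that all $\Delta_{u,v}$ vanish if and only if $w\notin\overline I(P)$.

Suppose $w\notin\overline I(P)$. Then no word beginning with $w$ lies in $I(P)$. By (2.1), $P(zuwvz)=P(zuw)P(vz|w)$ for all words $u,v$, including empty ones. This gives $\Delta_{u,v}=0$.

Conversely, suppose all $\Delta_{u,v}$ vanish. Then $\lambda(uwv)$ is a function of $u$ times a function of $v$. Since $|uw|=|wv|=h$,

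$$P(z)\lambda(uwv)=P(zuw)\,P(v|uw)\,P(z|wv).$$

So $P(v|uw)$ also has product form. It sums to one over $v$, and hence does not depend on $u$. Taking marginals and ratios, $P(b|uwv')$ does not depend on $u\in A^{h-|w|}$ whenever $|wv'|<h$. As $P$ has order at most $h$, (2.1) gives $wv'\notin I(P)$. Thus $w$ is not a prefix of any word in $I(P)$. ∎

## Appendix B. Proof of Theorem 2

Fix an eligible word $x$ with $m<|x|<h$, and put $H=|x|+1\le h$. Let $u_*$ be the suffix of $x$ of length $m-1$. By eligibility, we can pick letters $c_0\ne c_1$ such that neither $y_0=u_*c_0$ nor $y_1=u_*c_1$ is constant.

Our parameters are $\delta=(\delta_0,\delta_1)\in\mathbb R^2$ and probability vectors $\theta(\cdot|y)$, $y\in A^m$, with free coordinates $\theta(a|y)$, $a\ne0$. Let $\chi(a)=1_{\{a=1\}}-1_{\{a=0\}}$. We specify a process backwards in time by

$$P(X_0=a\mid X_1^\infty)=\theta(a|X_1^m)+\chi(a)\sum_{i=0}^1\delta_i\,1_{\{X_1^H=xc_i\}}.\tag{B.1}$$

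Let $\Omega$ be the open convex set of parameters for which these probabilities and all $\theta(a|y)$ are positive. Time reversal preserves the Markov order. So each point of $\Omega$ defines a stationary process $P=P_{\theta,\delta}\in\mathcal P_h$, whose word probabilities are smooth in the parameters. Let $o\in\Omega$ be the point $\theta\equiv1/k$, $\delta=0$. Define

$$q=q(\theta,\delta)=\delta_0P(xc_0)+\delta_1P(xc_1).$$

Integrating (B.1) over $\{X_1^{|y|}=y\}$ gives, for $|y|\ge m$,

$$P(ay)=\theta(a|y_1^m)P(y)+\chi(a)\cdot\begin{cases}q&\text{if }y\text{ is a prefix of }x,\\ \delta_iP(y)&\text{if }xc_i\text{ is a prefix of }y,\\0&\text{otherwise.}\end{cases}\tag{B.2}$$

Theorem 2 follows from two lemmas.

**Lemma 1 (Proven in Section B.1).** *Every active word of $P_{\theta,\delta}$ lies in $A^{<m}$ or is a prefix of $x$. A proper prefix of $x$ of length at least $m$ is active if and only if $q\ne0$.*

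**Lemma 2 (Proven in Section B.2).** *Let $O\subset\Omega$ be an open neighborhood of $o$, and assume (3.1). Let $C$ be the convex hull of the laws $P^{(n)}_{\theta,\delta}$ with $(\theta,\delta)\in O$. Let $C_0$ be the convex hull of those with $q=0$. Then $C_0$ meets the relative interior of $C$.*

*Proof of Theorem 2.* Let $x$ be an eligible internal node with $|x|>m$. Shorter internal nodes can be ignored, since all their factors are already internal.

Take $O$ so small that all forward transition probabilities are within $\varepsilon$ of $1/k$. Let $Q$ be the point given by Lemma 2. Since $Q\in C_0$, we have $Q=Q^{(n)}_{\nu_x}$ for a finitely supported population $\nu_x$ on which $q=0$. Next choose a point of $O$ with $\delta_0=\delta_1\ne0$. Its process $P'$ has $q\ne0$. Since $Q$ is relatively interior, $Q=tP'^{(n)}+(1-t)Q'$ for some $t\in(0,1)$ and $Q'\in C$. So $Q=Q^{(n)}_{\nu'_x}$ for a finitely supported population $\nu'_x$ that charges $P'$.

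By Lemma 1, the active words under $\nu_x$ lie in $A^{<m}\cup\{x\}\subset I(T)$. Those under $\nu'_x$ lie in $A^{<m}$ or are prefixes of $x$, and they include every proper prefix of length at least $m$.

Finally, assign distinct positive probability vectors within $\varepsilon$ of uniform to the contexts of $T$. This gives a process $P_T$ with $I(P_T)=I(T)$. Let $\mu_B$ be the equal-weight mixture of the point mass at $P_T$, the populations $\nu'_x$ for $x\in B$, and the populations $\nu_x$ for the remaining $x$. Its tree is $T[B]$, and its law on $A^n$ does not depend on $B$. ∎

### B.1. Proof of Lemma 1

Words of length at least $H$ are inactive, since the process has order at most $H$. Let $m\le|w|\le|x|$ and apply (B.2) to $y=wb$. If $w$ is not a prefix of $x$, then $P(awb)/P(wb)=\theta(a|w_1^m)$ for every $b$, so $w$ is inactive. If $w$ is a proper prefix of $x$, this ratio has the additional term $\chi(a)q/P(wb)$ for exactly one letter $b$. So it depends on $b$ if and only if $q\ne0$. ∎

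### B.2. Proof of Lemma 2

We first define a degree. Let $G$ be the de Bruijn graph with vertex set $A^{m-1}$. Each $y\in A^m$ is an edge from its prefix $y^-$ to its suffix $y^+$. Let $\psi(u)\le m-1$ be the directed distance from $u$ to $u_*$, and give the edge $y$ the weight

$$\omega(y)=1+\psi(y^+)-\psi(y^-).$$

These weights have four properties.

- **(W1)** $0\le\omega(y)\le m$.
- **(W2)** $\sum_y\omega(y)=k^m$, because in-degrees equal out-degrees.
- **(W3)** The weights of the successive length-$m$ factors of a word of length $N\ge m$ sum to at most $(N-m+1)+(m-1)=N$.
- **(W4)** Each $u\ne u_*$ has an outgoing edge $u\,b(u)$ of weight zero, and following these edges leads to $u_*$.

Give each variable $\theta(a|y)$ degree $\omega(y)$, and give $\delta_0,\delta_1$ degree zero. Write $\deg$ for the resulting degree of a polynomial. On nonzero polynomials it is nonnegative and additive under multiplication.

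**Lemma 3 (Proven in Section B.3).** *There is a polynomial $Z(\theta,\delta)$ with $Z(o)>0$ such that, for every $y\in A^n$, the function $Z\cdot P_{\theta,\delta}(y)$ is a polynomial of degree at most $k^m+h+n$.*

**Lemma 4 (Proven in Section B.4).** *There are coprime polynomials $N_0(\theta),N_1(\theta)$ of degree at least $k^m-k(k+1)m$, with no zeros at positive $\theta$, such that $P_{\theta,0}(xc_0)/P_{\theta,0}(xc_1)=N_0/N_1$.*

Suppose $C_0$ misses the relative interior of $C$. Two nonempty convex sets with disjoint relative interiors are separated by a hyperplane that does not contain both [11, Theorem 11.3]. Since $C_0\subset C$, we obtain $\phi:A^n\to\mathbb R$ such that $f(\theta,\delta)=\mathbb E_{P_{\theta,\delta}}\phi$ satisfies

$$f\ge0\text{ on }O,\qquad f=0\text{ on }O\cap\{q=0\},\qquad f\not\equiv0\text{ on }O.$$

Put $F=Zf$. This is a polynomial of degree at most $k^m+h+n$, and it is nonnegative near $o$. It is nonzero, because $f$ is continuous and $Z\ne0$ on a dense set. Expand $F$ into parts that are homogeneous in $\delta$ in the ordinary sense. Let $F_j$ be the nonzero part of lowest order $j$.

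Fix $\theta$ near the uniform point. For all $\delta\in\mathbb R^2$,

$$F_j(\theta,\delta)=\lim_{t\downarrow0}t^{-j}F(\theta,t\delta)\ge0.$$

The function $q(\theta,\cdot)$ vanishes at $\delta=0$. Its gradient there is $(P_{\theta,0}(xc_0),P_{\theta,0}(xc_1))$, a nonzero multiple of $(N_0,N_1)$. By the implicit function theorem, $q$ vanishes along a curve $\delta(t)=t(N_1,-N_0)+O(t^2)$. So does $F$. Dividing by $t^j$ and letting $t\downarrow0$ gives

$$F_j(\theta,(N_1,-N_0))=0.$$

By nonnegativity, the $\delta$-gradient of $F_j$ vanishes at the same point.

These equalities hold on an open set of $\theta$, so they are polynomial identities. Over the field $\mathbb R(\theta)$, the binary form $F_j$ thus has a double zero at $(N_1,-N_0)$ and is divisible by $(N_0\delta_0+N_1\delta_1)^2$. Since $N_0$ and $N_1$ are coprime, Gauss's lemma gives the same divisibility in $\mathbb R[\theta,\delta]$. Therefore

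$$2\big(k^m-k(k+1)m\big)\le\deg F_j\le\deg F\le k^m+h+n.$$

Using $2k(k+1)\le3k^2$ and $m\le h$, we get $n\ge k^m-3k^2h-h>k^m-4k^2h$. This contradicts (3.1). ∎

### B.3. Proof of Lemma 3

Let $\pi=(P(y))_{y\in A^m}$. Iterating (B.2), we can write $P(y)=\Lambda_y(\pi,q)$, where $\Lambda_y$ is a linear form with coefficients in $\mathbb R[\theta,\delta]$. For $|y|\le m$ the coefficients are constants. Passing from $y$ to $ay$ raises the bound on their degree by at most $\omega(y_1^m)$. By (W3), the coefficients of $\Lambda_y$ have degree at most $|y|$.

The vector $(\pi,q)$ solves the following square linear system, in which the first equation is imposed for all but one of the words $au\in A^m$:

$$\begin{aligned}\pi(au)&=\sum_b\theta(a|ub)\,\pi(ub)+\chi(a)\,1_{\{u=x_1^{m-1}\}}\,q,\\ \sum_y\pi(y)&=1,\\ q&=\delta_0\Lambda_{xc_0}(\pi,q)+\delta_1\Lambda_{xc_1}(\pi,q).\end{aligned}$$

At $o$ this reduces to $q=0$ and the equations for the stationary law of an irreducible chain, so it is nonsingular. Let $Z$ be its determinant, with the sign chosen so that $Z(o)>0$.

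The entries of the last row have degree at most $H\le h$. In the other rows, the entries in the column of $\pi(y)$ have degree at most $\omega(y)$, and those in the column of $q$ are constants. By (W2), every minor has degree at most $k^m+h$. By Cramer's rule, $Z\pi(y)$ and $Zq$ are polynomials with this degree bound. Substituting into $\Lambda_y$ proves the lemma. ∎

### B.4. Proof of Lemma 4

Set $\delta=0$. Run backwards in time, the length-$m$ windows form a Markov chain with matrix $\Theta(ub,au)=\theta(a|ub)$. Its states are the edges of $G$, and it traverses paths of $G$ in reverse.

Let $\tau_y$ be the minor of $\mathrm{Id}-\Theta$ with row and column $y$ deleted. For positive $\theta$ these minors are positive and proportional to the stationary law $\pi$. Let $su_*$ be the length-$m$ suffix of $x$, with $s\in A$, and put

$$\widetilde N_i=\theta(s|y_i)\,\tau_{y_i},\qquad i=0,1.$$

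By (B.2), $P_{\theta,0}(xc_0)/P_{\theta,0}(xc_1)=\widetilde N_0/\widetilde N_1$. Let $D$ be the greatest common divisor of $\widetilde N_0$ and $\widetilde N_1$, and set $N_i=\widetilde N_i/D$. These have no zeros at positive $\theta$. It suffices to show that $\deg\widetilde N_i\ge k^m$ and $\deg D\le k(k+1)m$.

**Step 1: $\deg\widetilde N_i\ge k^m$.** Extend the map $b(\cdot)$ of (W4) by $b(u_*)=c_i$. For each $u$, choose a bijection $\sigma_u:A\setminus\{b(u)\}\to A\setminus\{0\}$. By (W2) and (W4), the monomial

$$\prod_u\ \prod_{b\ne b(u)}\theta(\sigma_u(b)\,|\,ub)$$

has degree $k^m-\omega(y_i)$. We show that it occurs in $\tau_{y_i}$.

With $e_y$ denoting coordinate vectors, row $ub$ of $\mathrm{Id}-\Theta$ is

$$(e_{ub}-e_{0u})-\sum_{a\ne0}\theta(a|ub)\,(e_{au}-e_{0u}).$$

By multilinearity, the coefficient of the monomial is, up to sign, the determinant with rows

$$e_{au}-e_{0u}\quad(u\in A^{m-1},\ a\ne0),\qquad e_{u\,b(u)}-e_{0u}\quad(u\ne u_*),$$

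and with column $y_i$ deleted. A null vector of this matrix is a function $g$ on $A^m$ with $g(y_i)=0$ that is annihilated by these rows. The first group of rows gives $g(y)=\Gamma(y^+)$ for some function $\Gamma$ on vertices. The second says that $\Gamma$ is unchanged along each edge $u\,b(u)$, $u\ne u_*$. By (W4), $\Gamma$ is constant, so $g=0$.

The coefficient is therefore nonzero. Since $\theta(s|y_i)$ has degree $\omega(y_i)$, Step 1 follows.

**Step 2: small cuts in $G$.** Edge-connectivity results of the following kind are known [12]. We include a proof.

**Claim.** *If $\varnothing\ne S\subsetneq A^{m-1}$ and fewer than $k$ edges leave $S$, then $S$ or its complement consists of a single constant word.*

As many edges enter $S$ as leave it, so fewer than $2k$ edges cross the cut. For $v\in A^{m-2}$, let $i_v=\#\{a:av\in S\}$ and $j_v=\#\{b:vb\in S\}$. The number of crossing edges of the form $avb$ is

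$$t_v=i_v(k-j_v)+j_v(k-i_v).$$

This is zero when $(i_v,j_v)$ is $(0,0)$ or $(k,k)$, and at least $k$ otherwise. Indeed, it equals $kj_v$ if $i_v=0$ and $k(k-j_v)$ if $i_v=k$. In the remaining cases it lies between $ki_v$ and $k(k-i_v)$.

So there is $v_0$ such that, for each $v\ne v_0$, all the words $av$ and $vb$ lie on one side of the cut. List $A^{m-2}$ along a de Bruijn cycle starting at $v_0$. Consecutive entries are the prefix and suffix of a common word of length $m-1$, so the side is the same for all $v\ne v_0$. A word on the other side must have $v_0$ as both its prefix and its suffix. There is at most one such word, and it is constant. This proves the Claim.

**Step 3: $\widetilde N_0/\widetilde N_1$ depends on $\theta(\cdot|ub)$ whenever $u$ is neither constant nor equal to $u_*$.** Delete from $G$ the $k-2$ outgoing edges of $u_*$ other than $y_0,y_1$. Suppose that some set $S$ contains $u_*$, omits $u$, and has at most one remaining edge leaving it. Then fewer than $k$ edges of $G$ leave $S$. As $u$ is not constant, the Claim forces $S=\{u_*\}$. But $y_0$ and $y_1$ are not loops, so both leave $S$, a contradiction.

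By Menger's theorem, there are two edge-disjoint paths from $u_*$ to $u$ that begin with $y_0$ and $y_1$. Let their last edges be $a_0u$ and $a_1u$, respectively. Choose a positive $\theta$ under which the backward chain, started at $a_iu$, retraces the $i$th path to $y_i$ with probability greater than $1/2$. This can be done for both $i$ because the paths share no edge.

Let $g(y)$ be the probability that the chain started at $y$ visits $y_1$ before $y_0$, counting time zero. Then $g(a_1u)>1/2>g(a_0u)$, and $\Theta g=g$ outside $\{y_0,y_1\}$.

Now move a small mass $t$ from $a_0$ to $a_1$ in the vector $\theta(\cdot|ub)$. Let $\Theta_t$ and $\pi_t$ be the new matrix and stationary law. With $\alpha_i=(\Theta g-g)(y_i)$, stationarity gives

$$0=\sum_y\pi_t(y)(\Theta_tg-g)(y)=\alpha_0\pi_t(y_0)+\alpha_1\pi_t(y_1)+t\,\pi_t(ub)\,[g(a_1u)-g(a_0u)].$$

If $\pi_t(y_0)/\pi_t(y_1)$ were constant in $t$, the first two terms would cancel for all $t$, as they do at $t=0$. This is impossible, since the last term is nonzero for $t\ne0$. The factors $\theta(s|y_i)$ have not changed, so Step 3 follows.

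**Step 4: $\deg D\le k(k+1)m$.** Each $\widetilde N_i$ is affine in each block of variables $\theta(\cdot|y)$. This holds because the minors are linear in each row and $\tau_{y_i}$ does not involve row $y_i$. So $D$ is also affine in each block.

If $D$ involves a block, then neither $N_0$ nor $N_1$ does, and the ratio $\widetilde N_0/\widetilde N_1$ does not depend on that block. By Step 3, $D$ involves only blocks $\theta(\cdot|ub)$ with $u$ constant or $u=u_*$. There are at most $k(k+1)$ such blocks, and (W1) gives the bound. ∎

## Appendix C. Proof of Theorem 3

Consider the automaton whose states are the contexts of $U$. Reading $b$ in state $s$ leads to the context that is a suffix of $sb$. Give this edge the weight $P(b|s)$, and give a walk the product of the weights of its edges. Let $M$ be the resulting irreducible $K\times K$ stochastic matrix. For any word $y$, $P(0^hy)$ equals $P(0^h)$ times the weight of the walk that reads $y$ from the context of $0^h$.

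The walk that reads $\gamma$ from this context visits every state. Let $z$ be its final state, and let $R(y)$ be the weight of the walk that reads $y$ from $z$.

Since $(\mathrm{Id}-M)\operatorname{adj}(\mathrm{Id}-M)=0$, each column of the adjugate is constant. Hence for every state $t$,

$$\operatorname{adj}(\mathrm{Id}-M)_{tz}=\operatorname{adj}(\mathrm{Id}-M)_{zz}=:\tau>0.$$

We use the path-and-cycle expansion of a cofactor, as in Mason's formula [8]. It writes the $(t,z)$ entry of the adjugate as a signed sum, with signs independent of $P$. Each term is the weight of a self-avoiding path from $t$ to $z$ times the weights of some disjoint cycles, with at most $K-1$ edges in all.

Take $t$ to be the state reached by reading $y$ from $z$. Then $\tau R(y)$ is a signed sum of terms, each the weight of a closed walk at $z$ times the weights of some cycles, with at most $|y|+K-1$ edges in all.

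Now take four words $v_1,\dots,v_4$ of total length at most $4h+2$, and expand

$$P(0^h\gamma)\,[\tau R(v_1)]\,[\tau R(v_2)]\,[\tau R(v_3)]\,R(v_4).\tag{C.1}$$

In each term, concatenate the walk reading $\gamma$, the three closed walks, and the walk reading $v_4$. Every cycle can be inserted into the first walk, since that walk visits all states. Up to sign, each term is thus the probability of one word, of length at most

$$h+|\gamma|+3(K-1)+4h+2\le|\gamma|+3K+5h.$$

For contexts $s,s'$ and a letter $b$,

$$[R(sb)R(s')-R(s)R(s'b)]^2=R(s)^2R(s')^2\,[P(b|s)-P(b|s')]^2.$$

Multiplied by $P(0^h\gamma)\tau^3>0$, this is a linear combination of expressions of the form (C.1). For $w\in I(U)$, sum it over all $b$ and all contexts $s,s'$ that end in $w$. The sum is nonnegative. It vanishes if and only if all these contexts have the same transition probabilities, which by (2.1) means $w\notin I(P)$. For $w\notin I(U)$, the zero function is a certificate. ∎

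## Appendix D. Proofs for Sections 4 and 5

*Proof of Proposition 1.* The number $t_j$ of trees of height at most $j$ satisfies $t_0=1$ and $t_j=1+t_{j-1}^k$. Hence $t_j\ge2^{k^{j-1}}$ for $j\ge1$. Let $m$ be the largest integer with $k^{h-m}\ge kh$. For large $h$ we have $3\le m\le h-2$ and $k^m>k^{h-2}/h$.

Given that a word of length $h-j$ is a node, its subtree is uniform among $t_j$ possibilities. So each word in $A^{<m}$ is a context with probability at most $2^{-kh}$. With probability at least $1-(k2^{-k})^h$, there is no such context. Conditionally on this event, the subtrees rooted at the words of length $m$ are independent and uniform.

For each $u\in A^{m-2}$, choose $w_u\in A^{h-2}$ ending in $u0$. The words $w_u$ and $w_u1$, as $u$ varies, lie in distinct subtrees. The events $\{w_u\notin I(T),\ w_u1\in I(T)\}$ are therefore independent. Each has probability at least $t_2^{-1}\prod_{j\ge1}(1-t_j^{-1})>0$. With probability tending to one, one of them occurs. Theorem 2 then applies with $T'=T[\{w_u1\}]\ne T$. ∎

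*Proof of Proposition 2.* We first find $w\in A^m$ and $v_0,v_1\in A^{n-m}$ with two properties. The word $v_i$ begins and ends with the letter $i$. The $2n$ length-$m$ windows of the cyclic words $wv_0$ and $wv_1$ are distinct, apart from the two copies of $w$.

Choose all letters uniformly and condition on the four prescribed ones. For two windows whose offsets differ by $d\not\equiv0\pmod n$, equality imposes $m$ equations. They link positions $t$ and $t+d$ modulo $n$, for $t$ in an interval of length $m\le n/2$. Such an interval contains no coset of the subgroup generated by $d$, so these links form a forest. Equality thus has probability $2^{-m}$ before conditioning and at most $2^{4-m}$ after. Two windows at the same offset, other than the copies of $w$, either differ at a prescribed letter or agree with probability $2^{-m}$. The total failure probability is at most $2n^22^{4-m}\le1/2$, so the words exist.

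For $\rho\in(0,1)$, let $P_\rho$ be the stationary process obtained by concatenating blocks $wv_0$ and $wv_1$, where each block repeats the previous one with probability $\rho$. Then

$$P_\rho(0w)=P_\rho(1w)=\frac1{2n},\qquad P_\rho(1|1w)-P_\rho(1|0w)=2\rho-1.$$

A window of length $n$ meets at most two blocks, so its law is affine in $\rho$:

$$\tfrac12P^{(n)}_\rho+\tfrac12P^{(n)}_{1-\rho}=P^{(n)}_{1/2}.\tag{D.1}$$

Let $x=wb$, where $b$ differs from the last letter of $w$. Then $x$ is eligible. Under $P_\rho$, every occurring length-$m$ word other than $w$ determines the letter before it. Given the future, the law of the letter before $w$ depends only on the letter after $w$. So $P_\rho$ satisfies (B.1) at a point of the closure of $\Omega$, with $\delta=0$ when $\rho=1/2$.

Take $\theta(\cdot|y)$ uniform at the words $y$ that do not occur. From every state, the backward chain can then reach $w$ and go on to traverse $v_0$. Its stationary law is therefore unique. Hence $P_\rho$ is the limit of the processes along the segment from $o$ to its parameter.

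Fix $\rho$ with $2\rho-1>1-\varepsilon$. Choose processes $P_+,P_-,P_\circ$ on these segments that approximate $P_\rho,P_{1-\rho},P_{1/2}$. Note that $P_\circ$ has $q=0$. Condition (3.1) holds with $h=m+2$, so Lemma 2 with $O=\Omega$ gives $Q\in C_0$ in the relative interior of $C$. By (D.1), for close enough approximations,

$$Q'=Q+\frac{1-\varepsilon}{\varepsilon}\Big(P_\circ^{(n)}-\tfrac12P_+^{(n)}-\tfrac12P_-^{(n)}\Big)\in C,$$

and $P_\pm$ satisfy the inequalities in the proposition. Rearranging,

$$(1-\varepsilon)P_\circ^{(n)}+\varepsilon Q=\frac{1-\varepsilon}2\big(P_+^{(n)}+P_-^{(n)}\big)+\varepsilon Q'.$$

The left side defines $\mu$ and the right side defines $\mu'$. By Lemma 1, all active words under $\mu$ lie in $A^{<m}\cup\{x\}$. Since $w$ is not a suffix of $x$, it is not internal in $T(\mu)$. ∎

*Proof of Proposition 3.* We may assume $|w|<h$. Take four blocks $Y_1,\dots,Y_4$ of length $|w|+2$ in $X_1^n$, each starting $g$ steps after the previous one ends. Define

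$$\xi_{ab}(Y,Y')=1_{\{Y=awb,\ Y'\in AwA\}}-1_{\{Y\in awA,\ Y'\in Awb\}},\qquad\phi=\sum_{a,b}\xi_{ab}(Y_1,Y_2)\,\xi_{ab}(Y_3,Y_4).$$

Then $|\phi|\le k^2$, and $\phi$ would have mean $\kappa_w(P)$ if the blocks were independent. Their joint law is within $3\beta(g)$ of the product law in total variation. So $|\mathbb E_P\phi-\kappa_w(P)|\le6k^2\beta(g)$. The mean of $\phi$ is the same under the two populations, and $\kappa_w=0$ almost surely under $\mu$. The bound follows. ∎
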